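\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\LL}{\mathbb L}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Fbar}{\overline{\FF}{}}
\newcommand{\Oh}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\card}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{QE}{Quantifier elimination}
\newtheorem*{DB}{Degree bounds}
\newtheorem*{LW}{Lang--Weil bound}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

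\title[Entropy profiles by counting twisted points]{Entropy profiles of
definable sets\\ by counting twisted points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boege determined the asymptotic entropy profiles of the uniform distribution
on a definable set, over those large extensions of a fixed finite field in
which the set is non-empty. He also showed that their leading terms are
computable and periodic in the extension degree. His proof rests on the
Chatzidakis--van den Dries--Macintyre theorem and on Galois stratification.
We give a short proof which uses neither. Its only inputs are the Lang--Weil
bound, classical degree bounds for varieties, and quantifier elimination in
algebraically closed fields.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

Let $X$ be given by a first-order formula in the language of rings, with free
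variables $(x_i : i \in N)$ and parameters from a finite field~$\FF$.
In each finite extension $\GG/\FF$ the formula has a set of solutions
$X(\GG) \subseteq \GG^N$. If this set is non-empty, a uniformly chosen
solution is a random vector~$\xi(\GG)$. Its \emph{entropy profile}
$h_{\xi(\GG)}$ lists the Shannon entropies of the subvectors $\xi_I(\GG)$,
$I \subseteq N$. Distributions of this kind were used by Kaced and
Romashchenko \cite{KR} to study conditional information inequalities, and by
Mat\'u\v{s} \cite{Matus} to approximate algebraic matroids by entropy profiles.

The main theorem of Boege \cite[Section~3.3]{Boege} treats an arbitrary~$X$.
For large $q = \card{\GG}$ it expresses $h_{\xi(\GG)}(I)$, up to an error
$\Oh(\log q/\sqrt q)$, through the dimensions and measures of finitely many
sets. It also asserts that this leading term is computable and periodic
in~$[\GG:\FF]$. The final entropy calculation is brief, and nearly all of the
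work lies in two imported theorems. The first, by Chatzidakis, van den Dries
and Macintyre \cite{CDM}, estimates the sizes of definable sets uniformly in
parameters. It builds on ideas of Ax \cite{Ax} and Kiefe \cite{Kiefe} and is
proved through the model theory of pseudofinite fields. The second, by Fried,
Haran and Jarden \cite{FHJ}, supplies computability and periodicity. It needs
Galois stratification \cite{FS,FJ} and a non-regular analogue of the
Chebotarev density theorem.

In this paper both are replaced by one induction on dimension. We count the
points of a constructible set on which the Frobenius map acts as a prescribed
permutation of the coordinates, and we form non-negative rational combinations
of these numbers. The resulting functions of the parameters are called
\emph{counts}. Proposition~\ref{prop:Main} says that a count has only finitely
many possible leading terms $\mu q^d$, and that \emph{the set of parameters
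with a given leading term has an indicator function which is again a count}.
Because the coefficients are non-negative, leading terms never cancel, so for
large $q$ they also tell whether a count vanishes. This disposes of negation
and of the existential quantifier at once. The same proposition sorts the
fibers of a projection by size, and its parameter-free case gives periodicity.
No pseudofinite fields, Galois covers or density theorems are needed.

The individual devices have a history. Twisting the Frobenius map is familiar
from point counting on Galois covers; see, e.g., \cite{Bombieri}. Our descent
in dimension is a form of the decomposition--intersection procedure
\cite{CDM,FJ}. Certifying the absence of rational roots by listing all roots
in an extension field is a step in \cite[Section~2]{CDM}, and recording the
action of Frobenius on such a list is the idea underlying Galois
stratification. The closest precedents for our counts are the expressions of
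definable sets as \emph{signed} rational combinations of varieties in
\cite{Kiefe,CDM}, made explicit by Kowalski \cite[Theorem~8]{Kowalski}. Those
are derived after the formula has been brought into a normal form by other
means. Our contribution is the observation that non-negative twisted counts
carry the whole induction on formulas themselves. The concluding entropy
calculation follows~\cite{Boege}.

Section~\ref{sec:Background} states the three classical results we rely on and
draws two consequences from them. Section~\ref{sec:Counts} introduces counts
and proves Boege's theorem (Theorem~\ref{thm:Entropy}).
Section~\ref{sec:Cells}, which is not needed for that proof, shows that the
decompositions we compute can be given by first-order formulas.

\section{Constructible sets and twisted points}
\label{sec:Background}

The finite field $\FF$ and its algebraic closure $\Fbar$ are fixed. The letter
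$\GG$ denotes a finite extension of $\FF$ inside $\Fbar$, of size $q$ and
degree $e = [\GG:\FF]$. The automorphism $\sigma\colon x \mapsto x^q$ of
$\Fbar$ acts entrywise on vectors and matrices. Implied constants may depend
on the formulas under discussion, but never on $\GG$ or on a point
$a \in \GG^n$. For non-negative quantities we write
\[
  u \approx v \quad\text{if}\quad u = v\,\bigl(1 + \Oh(q^{-1/2})\bigr).
\]
When $q$ is large, $u \approx v$ implies that $u$ and $v$ are both zero or
both positive.

\subsection{Varieties and families}

A \emph{variety} is a Zariski-closed subset of some $\Fbar^t$, and
irreducibility is meant over~$\Fbar$. A \emph{family} is a set
$W \subseteq \Fbar^n \times \Fbar^t$ given by a Boolean combination of
polynomial equations over~$\FF$. Its fibers are the constructible sets
$W_a = \{ z : (a,z) \in W \}$. We allow $n = 0$ and $t = 0$, and we set
$\dim \emptyset = -1$. The following three results are used without proof.

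\begin{QE}[{\cite[Section~3.2]{Marker}}]
From a first-order formula with parameters in $\FF$ one can compute a
quantifier-free formula with parameters in $\FF$ which is equivalent to it
in the algebraically closed field~$\Fbar$.
\end{QE}

\begin{DB}[{\cite[Theorem~1 and Proposition~3]{Heintz}}]
If a variety is cut out by $s$ polynomials of degree at most $\delta$, where
$\delta \ge 1$, then the degrees of its irreducible components sum to at
most~$\delta^s$. An irreducible variety of degree at most $D$ is cut out by
polynomials of degree at most~$D$.
\end{DB}

\begin{LW}[{\cite{LW}}]
If $V \subseteq \Fbar^t$ is an irreducible variety of dimension $d$ and degree
at most $D$ with $\sigma V = V$, then $\card{V \cap \GG^t} \approx q^d$.
The implied constant depends only on $t$ and~$D$.
\end{LW}

By quantifier elimination, any first-order description over $\Fbar$ yields a
family, effectively. Such descriptions may use the condition
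$\dim W_a \ge d$. Indeed, a constructible set $S \subseteq \Fbar$ is finite or
cofinite, so it is infinite exactly when $S - S = \Fbar$. Hence ``there are
infinitely many'', written $\exists^\infty$, is first-order. Now
$\dim W_a \ge d$ means that the projection of $W_a$ to some $d$ coordinates is
dense, i.e., that for some ordering of the coordinates
$\exists^\infty z_1 \cdots \exists^\infty z_d\, \exists z_{d+1} \cdots
\exists z_t\colon z \in W_a$.

\subsection{Twisted points}

Let $\rho$ be a permutation of the coordinates of $\Fbar^t$, identified with
its permutation matrix. A point $z$ is \emph{$\rho$-twisted} if
$\sigma z = \rho z$. We write $S^\rho$ for the set of $\rho$-twisted points
in~$S \subseteq \Fbar^t$. It is finite, because its points are fixed by a
power of~$\sigma$. For $\rho = \mathrm{id}$ it is $S \cap \GG^t$.

\begin{lemma} \label{lem:Twist}
If $V \subseteq \Fbar^t$ is an irreducible variety of dimension $d$ and degree
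at most $D$ with $\sigma V = \rho V$, then $\card{V^\rho} \approx q^d$.
The implied constant depends only on $t$ and~$D$.
\end{lemma}

\begin{proof}
There is an invertible matrix $A$ over $\Fbar$ with $\sigma(A) = \rho A$.
It suffices to see this for one cycle, $(\rho z)_i = z_{i+1}$ with
$i \in \ZZ/\ell$. Take $A = (\sigma^i \omega_j)_{i,j}$, where the $\omega_j$
form a basis of the extension of $\GG$ of degree~$\ell$. This matrix is
invertible since distinct field automorphisms are linearly independent.
Now $Ay$ is $\rho$-twisted if and only if $\sigma y = y$, and
$\sigma(A^{-1}V) = A^{-1}\rho^{-1}\sigma V = A^{-1}V$.
Apply the Lang--Weil bound to~$A^{-1}V$.
\end{proof}

\subsection{Components in a family}

Fix $t$ and $D$, and order the $M$ monomials of degree at most $D$ in
$t$~variables. The rows of an $M \times M$ matrix $c$ over $\Fbar$ are then
polynomials, and they cut out a variety~$V(c)$. Call $c$ a \emph{code} if it
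is in reduced row echelon form and its rows span the space of all polynomials
of degree at most $D$ vanishing on~$V(c)$. This is a first-order condition
on~$c$. A variety $V$ cut out by polynomials of degree at most $D$ equals
$V(c)$ for exactly one code~$c$, and $\sigma c$ is the code of~$\sigma V$.

\begin{lemma} \label{lem:Codes}
Let $W$ be a family whose fibers have dimension at most $d$, where $d \ge 0$.
Call the $d$-dimensional irreducible components of the Zariski closure of
$W_a$ its \emph{top components}; there may be none. One can compute a number
$D \ge 1$ and a family $C$ such that, for every~$a$, there are at most $D$ top
components, each has degree at most~$D$, and $C_a$ is the set of their codes.
\end{lemma}

\begin{proof}
Let $W$ be described by $s$ polynomials of degree at most $\delta$, with
$\delta \ge 1$. Then $W_a$ is a union of at most $2^s$ sets, each open in the
zero set of some of these polynomials. Every component of its closure is a
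component of one of those zero sets. By the degree bounds we may take
$D = (2\delta)^s$, and every top component has a code.

A variety $V$ satisfies $\dim(V \cap W_a) \ge d$ if and only if it contains a
top component. So the top components are exactly the inclusion-minimal
varieties of the form $V(c)$ with $\dim(V(c) \cap W_a) \ge d$. This is a
first-order description of~$C$.
\end{proof}

\section{Computing entropy profiles by counting}
\label{sec:Counts}

The reason for introducing twisted points is that they can witness the
\emph{absence} of rational points.

\begin{example}[Non-squares]
Suppose that $q$ is odd. Let $W_a = \{ (z,-z) : z^2 = a,\ z \ne 0 \}$ and let
$\rho$ swap the two coordinates. For $a \in \GG^\times$, the map $\sigma$
fixes the two square roots of $a$ if they lie in $\GG$, and exchanges them
otherwise. Hence $a \mapsto \frac12 \card{W_a^\rho}$ is the indicator function
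of the non-squares of~$\GG$. No subtraction was needed to write it down.
\end{example}

\subsection{Counts and their leading terms}

\begin{definition}
For a family $W \subseteq \Fbar^n \times \Fbar^t$ and a permutation $\rho$ of
the last $t$ coordinates, put
\[
  [W,\rho](a) = \card{W_a^\rho}, \qquad a \in \GG^n.
\]
A \emph{count} in $n$ variables is a finite linear combination of such
expressions with positive rational coefficients. It is a finite piece of data
which defines a function on $\GG^n$ for every~$\GG$.
\end{definition}

The constant $1$ is a count, and sums of counts are counts. So are products:
take the family with fibers $W_a \times W'_a$ and let the two permutations act
side by side. Finally, summing a count over all values in $\GG$ of one
variable gives a count: regard that variable as a further fiber coordinate,
fixed by the permutation.

\begin{proposition} \label{prop:Main}
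From a count $f$ in $n$ variables one can compute finitely many triples
$(\chi_k, \mu_k, d_k)$, where $\chi_k$ is a count in $n$ variables,
$\mu_k \in \QQ_{\ge 0}$ and $d_k \in \NN$, such that:
\begin{enumerate}
\item For every $\GG$ and $a \in \GG^n$, one of the values $\chi_k(a)$ is $1$
  and the others are~$0$.
\item If $\chi_k(a) = 1$, then $f(a) \approx \mu_k q^{d_k}$.
\item If $n = 0$, then the $\chi_k$ are periodic functions of~$e$. A period
  and their values are computable.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that the result is known for the terms $f_i$ of
$f = \sum_i \lambda_i f_i$, where $\lambda_i > 0$. For each choice of one
triple per term, multiply the chosen indicator functions. Where this product
is~$1$, we have $f \approx \sum_i \lambda_i \mu_i q^{d_i}$, as all summands
are non-negative. Keep the leading monomial of this polynomial in~$q$, or $0$
if the polynomial is zero. It therefore suffices to treat $f = [W,\rho]$.

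We use induction on a bound $d$ for the dimensions of all fibers of~$W$, and
prove in addition that $f = \Oh(q^d)$. The bound $d = t$ is always available.
For $d = -1$ we have $f = 0$ and use the single triple~$(1,0,0)$. Let
$d \ge 0$. For $a \in \GG^n$ we have $\sigma W_a = W_a$, so every
$z \in W_a^\rho$ satisfies $\rho^i z = \sigma^i z \in W_a$ for all~$i$.
Replacing each fiber by $\bigcap_i \rho^i W_a$ thus leaves $f$ unchanged, and
we may assume $\rho W_a = W_a$. Take $D$ and $C$ from Lemma~\ref{lem:Codes}.
For $a \in \GG^n$, both $\sigma$ and $\rho$ permute the top components
of~$W_a$. Call a top component $V$ \emph{stable} if $\sigma V = \rho V$, and
let $\nu(a) \in \{0, \dots, D\}$ be the number of stable ones.

\smallskip\noindent
\emph{Step 1: the indicator function $\psi_j$ of the condition $\nu(a) = j$ is
a count.}
For $0 \le r \le D$ and $\theta \in S_r$, define a family $T(r,\theta,j)$ as
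follows. Its fiber over $a$ consists of the tuples $(c_1, \dots, c_r)$ which
list all of $C_a$ without repetition and satisfy
$V(c_{\theta(i)}) = \rho V(c_i)$ for exactly $j$ indices~$i$. Let $\theta$ act
on tuples by $(\theta c)_i = c_{\theta(i)}$. If $a \in \GG^n$ and
$\card{C_a} = r$, then $\sigma$ permutes $C_a$, so each of the $r!$ listings
of $C_a$ is $\theta$-twisted for exactly one~$\theta$. For that $\theta$ we
have $V(c_{\theta(i)}) = \sigma V(c_i)$, so the listing lies in
$T(r,\theta,j)_a$ if and only if $\nu(a) = j$. Hence
\begin{equation} \label{eq:Level}
  \psi_j = \sum_{r=0}^{D} \frac1{r!} \sum_{\theta \in S_r}
    \bigl[T(r,\theta,j),\, \theta\bigr].
\end{equation}

\smallskip\noindent
\emph{Step 2: the leading term.}
Let $E_a$ be the set of $z \in \Fbar^t$ for which the number of top components
through $z$ differs from $\one_{W_a}(z)$. Using $C$, this is a first-order
description of a family~$E$. A point of $E_a$ lies on two top components, or
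on a top component but outside $W_a$, or in $W_a$ but on no top component.
Each of these loci has dimension less than~$d$. The induction hypothesis
therefore applies to $E$ and to~$W \cap E$.

Let $a \in \GG^n$ and let $z \notin E_a$ be $\rho$-twisted. If $z$ lies on the
top component~$V$, then it also lies on $\rho^{-1}\sigma V$. As it lies on at
most one top component, $V$ is stable. Thus
\begin{equation} \label{eq:Pointwise}
  \one_{W_a}(z) = \sum_{V \text{ stable}} \one_V(z)
  \qquad\text{for all $\rho$-twisted $z \notin E_a$.}
\end{equation}
There are $[E,\rho](a) = \Oh(q^{d-1})$ other $\rho$-twisted points, and at
each of them the two sides differ by at most~$D$. Summing over all
$\rho$-twisted points and using Lemma~\ref{lem:Twist} gives
\[
  f(a) = \nu(a)\, q^d + \Oh(q^{d-1/2}).
\]
So $f = \Oh(q^d)$, and $f(a) \approx \nu(a) q^d$ if $\nu(a) \ge 1$. If
$\nu(a) = 0$, then \eqref{eq:Pointwise} shows that $W_a^\rho \subseteq E_a$,
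which means $f(a) = [W \cap E, \rho](a)$. Let $(\chi'_k, \mu'_k, d'_k)$ be the
triples for $[W \cap E, \rho]$. Then (1) and (2) hold for the triples
\[
  (\psi_j,\, j,\, d) \quad\text{for $1 \le j \le D$}, \qquad
  (\psi_0 \chi'_k,\, \mu'_k,\, d'_k) \quad\text{for all $k$}.
\]
Every family used here is computed by quantifier elimination in~$\Fbar$.

\smallskip\noindent
\emph{Step 3: periodicity.}
If $n = 0$, the families in \eqref{eq:Level} are finite sets which do not
depend on~$\GG$. Quantifier elimination gives their sizes, so their points can
be listed by searching through~$\Fbar$. Let all coordinates of these points
lie in the extension of $\FF$ of degree~$m$. The action of $\sigma$ on that
field depends only on $e \bmod m$. So does $\psi_j$, and its values are found
by inspecting the lists. Together with the induction hypothesis for
the~$\chi'_k$, this proves~(3).
\end{proof}

\begin{example}
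Let $\FF = \FF_3$, $n = 0$, $\rho = \mathrm{id}$ and
$W = \{ z_1^2 + z_2^2 = 0 \}$. For $d = 1$ the top components are two lines,
and $E$ is the origin. If $e$ is even, both lines are stable and the leading
term is~$2q$. If $e$ is odd, $\sigma$ exchanges them. The recursion then
passes to the origin and returns the leading term~$1$.
\end{example}

\subsection{Definable sets, measure and decomposition}

An assignment $Y$ of a subset $Y(\GG) \subseteq \GG^n$ to each $\GG$ is a
\emph{counted set} if some count equals the indicator function of $Y(\GG)$ for
all large~$\GG$. It is \emph{$\FF$-definable} if $Y(\GG)$ is the solution set
of a fixed ring formula with parameters in~$\FF$, whose quantifiers now range
over~$\GG$.

\begin{corollary} \label{cor:Definable}
Every $\FF$-definable set is counted, by a count which can be computed from a
defining formula.
\end{corollary}

\begin{proof}
We use induction on formulas built with $\land$, $\neg$ and~$\exists$.
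A polynomial equation is a family with $t = 0$. Conjunction is multiplication
of counts. For any count $f$ and large~$q$, Proposition~\ref{prop:Main} shows
that the conditions $f(a) = 0$ and $f(a) > 0$ have the indicator functions
\[
  \sum_{\mu_k = 0} \chi_k \qquad\text{and}\qquad \sum_{\mu_k > 0} \chi_k,
\]
which are counts. If $g$ is the count for a formula $\varphi$, then
$\neg\varphi$ is the condition $g = 0$, and $\exists y\colon \varphi$ is the
condition $\sum_{y \in \GG} g > 0$.
\end{proof}

Let $Y$ be a counted set. Summing over all variables shows that
$\card{Y(\GG)}$ agrees, for large~$\GG$, with a count in no variables. By
Proposition~\ref{prop:Main},
\begin{equation} \label{eq:Measure}
  \card{Y(\GG)} \approx \mu_\GG(Y)\, q^{\dim_\GG(Y)}
  \qquad\text{for large $\GG$},
\end{equation}
where the \emph{measure} $\mu_\GG(Y) \in \QQ_{\ge 0}$ and the \emph{dimension}
$\dim_\GG(Y) \in \NN$ are periodic in~$e$, with computable period and values.
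For large $\GG$, the measure vanishes exactly when $Y(\GG)$ is empty. Two
estimates of the form \eqref{eq:Measure}, with measures and dimensions drawn
from finite lists, have the same non-zero monomials once $q$ is large. So for
non-empty definable sets these notions agree with those of \cite{CDM,Boege}.

Now let $X$ be an $\FF$-definable set with coordinates indexed by~$N$, and let
$\pi_I$ be the projection onto the coordinates in $I \subseteq N$. For
$a \in \GG^I$ write
\[
  f_I(a) = \card{X(\GG) \cap \pi_I^{-1}(a)}.
\]

\begin{definition} \label{def:Decomp}
A \emph{fiber decomposition} for $X$ and $I$ consists of finitely many counted
sets~$Y_k$, the \emph{cells}, with numbers $\mu_k \in \QQ_{\ge 0}$ and
$d_k \in \NN$, such that for large $\GG$ the sets $Y_k(\GG)$ partition $\GG^I$
and $f_I \approx \mu_k q^{d_k}$ on~$Y_k(\GG)$. Empty parts are allowed.
\end{definition}

The fiber decompositions of \cite{Boege} have $\FF$-definable cells, so they
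are included by Corollary~\ref{cor:Definable}. A fiber decomposition can be
computed from a formula for~$X$. Indeed, summing the count for $X$ over the
variables outside $I$ gives a count equal to $f_I$ for large~$\GG$, and
Proposition~\ref{prop:Main} applied to it yields the cells.

\subsection{Entropy profiles}

Recall that $\xi(\GG)$ is uniformly distributed on $X(\GG)$, so it exists only
when this set is non-empty.

\begin{theorem}[{\cite{Boege}}] \label{thm:Entropy}
Let $X$ be an $\FF$-definable set with coordinates indexed by $N$, let
$I \subseteq N$, and let $(Y_k)$ be any fiber decomposition for $X$ and~$I$.
Put $X_k = X \cap \pi_I^{-1}(Y_k)$. For all large $\GG/\FF$ with
$X(\GG) \ne \emptyset$,
\begin{equation} \label{eq:Entropy}
  h_{\xi(\GG)}(I) = \sum_{\dim_\GG(X_k) = \dim_\GG(X)}
    \frac{\mu_\GG(X_k)}{\mu_\GG(X)}
    \log\left( \frac{\mu_\GG(X)\,\mu_\GG(Y_k)}{\mu_\GG(X_k)}\,
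    q^{\dim_\GG(Y_k)} \right)
    + \Oh\left(\frac{\log q}{\sqrt q}\right),
\end{equation}
where terms with $\mu_\GG(X_k) = 0$ are zero. The sum has the form
$\alpha \log q + \beta$, where $\alpha$ is rational, $\beta$ is a rational
combination of logarithms of positive rationals, and both are periodic
in~$[\GG:\FF]$. From a formula for $X$ alone one can compute a period, the
residue classes on which $X(\GG)$ is non-empty for large~$\GG$, and the values
of $\alpha$ and $\beta$ on each of these classes.
\end{theorem}

\begin{proof}
We omit $\GG$ from the notation and consider only those $k$ for which $X_k$ is
non-empty. The marginal $\xi_I$ takes the value $a$ with probability
$f_I(a)/\card{X}$. On $Y_k$ we have $f_I \approx \mu_k q^{d_k}$, and the same
estimate holds for the average $\card{X_k}/\card{Y_k}$ of $f_I$ over~$Y_k$.
Hence $f_I \approx \card{X_k}/\card{Y_k}$ on~$Y_k$, and
\[
  h_\xi(I)
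  = \frac1{\card{X}} \sum_{x \in X} \log \frac{\card{X}}{f_I(\pi_I x)}
  = \sum_k \frac{\card{X_k}}{\card{X}}
    \log \frac{\card{X}\,\card{Y_k}}{\card{X_k}} + \Oh(q^{-1/2}).
\]
The sets $X$ and $Y_k$ are counted, and so is $X_k$, by multiplying their
counts. Thus \eqref{eq:Measure} applies to all three. Each logarithm in the
last sum has its argument between $1$ and $q^{2\card{N}}$, so it is
$\Oh(\log q)$. Since $X_k \subseteq X$, we have $\dim(X_k) \le \dim(X)$ for
large~$q$. If the inequality is strict, the $k$-th term is $\Oh(\log q / q)$.
Otherwise
\[
  \frac{\card{X_k}}{\card{X}} \approx \frac{\mu(X_k)}{\mu(X)}
  \qquad\text{and}\qquad
  \frac{\card{X}\,\card{Y_k}}{\card{X_k}} \approx
  \frac{\mu(X)\,\mu(Y_k)}{\mu(X_k)}\, q^{\dim(Y_k)}.
\]
This proves~\eqref{eq:Entropy}.

The finitely many measures and dimensions in \eqref{eq:Entropy} are periodic,
so $\alpha$ and $\beta$ are periodic. They are then determined by the
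asymptotics of $h_{\xi(\GG)}(I)$ and do not depend on the fiber decomposition.
We may therefore use the one computed after Definition~\ref{def:Decomp}. For
it, the counts for $X$, $Y_k$ and $X_k$ are known, so their measures and
dimensions and a common period are computable. The residue classes in question
are those with $\mu_\GG(X) > 0$.
\end{proof}

\begin{remark}
A common multiple of the periods for all $I \subseteq N$ is a period for the
leading term of the whole entropy profile. The algorithm never needs to know
the implied constants, or how large $\GG$ has to be. We make no claim about
its efficiency.
\end{remark}

\begin{example}[Roots of a cubic]
Let $X$ be defined by $x^3 + ax^2 + bx + c = 0$, so that $\card{X(\GG)} = q^3$,
and let $I$ index $a, b, c$. This example is used in \cite{Boege} to
illustrate the Chebotarev theorem. Each of the six orderings of the roots of a
separable cubic over $\GG$ is $\theta$-twisted for exactly one
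$\theta \in S_3$, and the fixed points of $\theta$ mark the rational roots.
Conversely, for each $\theta$ there are $q^3 + \Oh(q^2)$ twisted triples with
distinct entries, and each lists the roots of a monic cubic over~$\GG$. One
permutation has three fixed points and three permutations have one. So the
cubics with three rational roots have measure $\frac16$, and those with one
have measure~$\frac12$. The $\Oh(q^2)$ inseparable cubics do not contribute,
and \eqref{eq:Entropy} gives
\[
  h_{\xi(\GG)}(I) = 3 \log q - \tfrac12 \log 3 + \Oh(\log q/\sqrt q).
\]
\end{example}

\section{First-order descriptions of the cells}
\label{sec:Cells}

Theorem~\ref{thm:Entropy} applies to every fiber decomposition with definable
cells, but its proof did not need one to exist. In \cite{Boege} their
existence and computability are taken from \cite{CDM,FHJ}. They also follow
from our construction. The only obstacle is that $\sigma$ is not part of the
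language of rings, and we remove it by allowing any generator of the Galois
group. For the model theory of fields with such a generator,
see~\cite[Section~3]{Johnson}.

\begin{proposition}
Given a formula for an $\FF$-definable set $X$ and $I \subseteq N$, one can
compute a fiber decomposition whose cells are $\FF$-definable.
\end{proposition}

\begin{proof}
Let $\gamma$ be any automorphism of $\Fbar$ with fixed field~$\GG$. It
generates the Galois group of every finite extension of~$\GG$, and so it fixes
the same varieties as~$\sigma$. Apart from periodicity, the proofs of
Lemma~\ref{lem:Twist}, Proposition~\ref{prop:Main} and
Corollary~\ref{cor:Definable} use nothing else about~$\sigma$. They remain
valid, with the same families and constants, when twisted points are defined
by $\gamma z = \rho z$.

Take the fiber decomposition computed after Definition~\ref{def:Decomp} and
merge cells with the same monomial~$\mu_k q^{d_k}$. For large $q$, the
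estimates $f_I(a) \approx \mu_k q^{d_k}$ for distinct monomials exclude one
another. Since $f_I$ does not depend on~$\gamma$, neither do the merged cells.
Hence, for large~$q$, a point $a$ lies in a given cell if and only if one of
the terms $[W,\rho]$ of the count for that cell satisfies
\[
  \text{there exist $\gamma$ and $z \in W_a$ with $\gamma z = \rho z$.}
\]
Let $\ell$ be the order of~$\rho$. The coordinates of such a $z$ lie in the
extension $\LL/\GG$ of degree~$\ell$. The restrictions of the possible
$\gamma$ to $\LL$ are exactly the automorphisms of $\LL$ with fixed
field~$\GG$, because $\widehat{\ZZ}^\times \to (\ZZ/\ell)^\times$ is
surjective. The condition can now be written in the language of rings
over~$\GG$. It asks for a monic irreducible $g \in \GG[u]$ of degree~$\ell$,
an $\ell \times \ell$ matrix describing an automorphism $\gamma$ of
$\GG[u]/(g)$ with fixed field~$\GG$, and the coefficients of a tuple $z$ over
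$\GG[u]/(g)$, such that $\gamma z = \rho z$ and $(a,z)$ satisfies the
quantifier-free formula for~$W$.
\end{proof}

\end{document}
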